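\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Policy Mirror Descent with Arbitrary Convex Regularizers:\\ Sharp Discount-Free Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized policy mirror descent (GPMD) solves discounted Markov decision processes with a convex, possibly nonsmooth, regularizer. \citet{zhan} proved that it converges at the linear rate $\alpha+(1-\alpha)\gamma$, where $\gamma$ is the discount factor and $\alpha=1/(1+\eta\tau)$ is determined by the learning rate $\eta$ and the regularization parameter $\tau$.

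We show that $\gamma$ can be replaced in this rate by a quantity that tends to zero. For every convex regularizer, learning rate and initialization, the error after $k$ iterations is at most a constant times $(\alpha+O(k^{-2/m}))^k$, where $m$ is, up to one, the smaller of the numbers of states and actions. The constant in $O(\cdot)$ is explicit and does not depend on the regularizer. For a fixed number of states, the resulting iteration complexity is polylogarithmic, rather than linear, in $1/(1-\gamma)$. We also determine the sharp rates. For finite $\eta$ the errors divided by $\alpha^k$ are summable, and no faster decay can be guaranteed. For $\eta=\infty$, which is regularized policy iteration, the worst-case iteration complexity is $(\frac m2+o(1))\frac{\log(1/\eps)}{\log\log(1/\eps)}$.
\end{abstract}

\noindent\textbf{Keywords:} policy mirror descent, regularization, nonsmooth, policy iteration, superlinear convergence

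\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many objectives in reinforcement learning subtract a convex penalty from the value function. Entropy keeps a policy random, whereas action costs, hinge penalties and indicator functions express budgets and safety requirements. Penalties of the second kind are not strongly convex and are often nonsmooth. Building on policy mirror descent (PMD) \citep{lan} and on entropy-regularized natural policy gradient (NPG) \citep{cen}, \citet{zhan} introduced generalized policy mirror descent (GPMD) to treat all of these penalties at once. Their main theorem bounds the error after $k$ iterations by a constant times
\begin{equation}\label{eq:old}
\big(\alpha+(1-\alpha)\gamma\big)^k,\qquad \alpha=\frac{1}{1+\eta\tau}.
\end{equation}

\subsection{The role of the discount factor}

The rate in \eqref{eq:old} is never better than $\gamma$. Each further digit of accuracy is therefore charged on the order of $1/(1-\gamma)$ iterations or more, however large the learning rate is. Two lines of work bear on whether this charge is necessary.
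\begin{itemize}
\item \emph{Large state spaces.} If the number of states may grow with the number of iterations, unregularized PMD cannot beat the rate $\gamma$ \citep{johnson}. This does not limit the rate on problems of a given size.
\item \emph{Curved regularizers.} Faster local rates are known for entropy and, in the case of policy iteration, for other strongly convex regularizers \citep{cen,liu24,li}. They rely on the smoothness that strong convexity gives to the Bellman operator.
\end{itemize}
A general convex regularizer can have kinks at every scale around the optimal policy, so there is no uniform neighborhood in which the Bellman operator is nearly linear. This paper determines the rate of GPMD for that class.

\subsection{Main contributions}

We analyze exact GPMD without modifying it. Let $m=\min\{|\cS|+1,|\cA|\}$ for finite $\eta$ and $m=\min\{|\cS|,|\cA|\}$ for $\eta=\infty$, where $\cS$ and $\cA$ are the state and action spaces.
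\begin{itemize}
\item Theorem~\ref{thm:main} replaces \eqref{eq:old} with the global, non-asymptotic bound
\[
\bigg(\alpha+(1-\alpha)\Big(\frac{M}{(1-\alpha)k}\Big)^{2/m}\bigg)^k .
\]
The explicit number $M$ does not depend on the regularizer, the rewards or the transitions. For fixed $|\cS|$ it is polylogarithmic in $1/(1-\gamma)$, uniformly in $|\cA|$. The iteration complexity then improves from
\[
\frac{1+\eta\tau}{\eta\tau}\cdot\frac{1}{1-\gamma}\log\frac1\eps
\qquad\text{to}\qquad
\frac{1+\eta\tau}{\eta\tau}\Big(\operatorname{polylog}\frac1{1-\gamma}+\log\frac1\eps\Big).
\]
\item For finite $\eta$, Theorem~\ref{thm:sum} shows that the errors divided by $\alpha^k$ are summable, uniformly over all regularizers. Theorem~\ref{thm:lower}(a) shows that summability cannot be strengthened.
\item For $\eta=\infty$, Theorem~\ref{thm:main} gives the superlinear rate $k^{-2k/m}e^{O(k)}$. Theorem~\ref{thm:lower}(b) matches it for all numbers of states and actions and every discount factor.
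\end{itemize}
These bounds have a price: $M$ grows exponentially with $m$. They take over from the dimension-free bounds after a number of iterations that does not depend on the regularizer or the target accuracy.

\subsection{Related works}

\paragraph{Global rates for policy mirror descent.}
The rate $\gamma$ is known for regularized policy iteration \citep{geist}, for PMD with a strongly convex regularizer and large steps \citep{lan}, and for unregularized PMD with adaptive steps \citep{johnson}. \citet{chen} obtain, for every constant step size, rates arbitrarily close to $\max\{\alpha,\gamma\}$ for a temporal-difference version of PMD with an essentially smooth regularizer. None of these rates is below $\gamma$. \citet{nanda} view NPG as a smoothed and averaged policy iteration, a viewpoint that we share.

\paragraph{Policy iteration as a Newton method.}
This connection goes back to \citet{pb}; see also \citet{santos}. \citet{bmz} prove superlinear convergence for compact action sets and continuous data. This covers continuous regularizers at $\eta=\infty$, but provides no rate. \citet{li} prove local quadratic convergence for strongly convex regularizers, and \citet{liu24} find the local rate $\alpha^2$ for entropy-regularized NPG. For a single nonsmooth convex equation, non-asymptotic bounds come from the analysis of the Newton--Dinkelbach method \citep{radzik,dadush}, which exploits the monotonicity of scalar slopes. We are not aware of an earlier sharp rate that holds uniformly over convex regularizers on problems of a given size.

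\paragraph{Borrowed techniques.}
Pointwise monotonicity of GPMD is due to \citet{zhan}. Shifting the initial point to obtain a one-sided Bellman inequality is a standard device, used for PMD by \citet{liu25}. Grouping policies by the magnitude of their visitation counts is inspired by \citet{postye}. Our packing argument uses the idea of thickening a convex set by a unit ball, which comes from polytope approximation \citep{dudley,bi}.

\subsection{Notation}
We write $\Delta(\cA)$ for the probability simplex over $\cA$ and $\one$ for the all-one vector. Inequalities between vectors are entrywise. For $x\in\R^{\cS\times\cA}$ we put $x(s)=x(s,\cdot)$, and for a policy we put $\pi(s)=\pi(\cdot\,|\,s)$. We use the convention $0^0=1$.

\section{Model and algorithms}

\subsection{Problem settings}

\paragraph{Markov decision process (MDP).}
Consider an MDP $(\cS,\cA,P,r,\gamma)$ with $\cS=\{1,\dots,n\}$, $n\ge2$, $2\le|\cA|<\infty$ and $\gamma\in(0,1)$. For $f\in\R^{\cS}$ let $(Pf)(s,a)=\sum_{s'}P(s'\,|\,s,a)f(s')$. Let $P^\pi$ be the state transition matrix of a policy $\pi$. We abbreviate
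\[
H=\frac1{1-\gamma},\qquad L=\lceil\log_2(nH)\rceil .
\]

\paragraph{Regularized MDP.}
Fix $\tau>0$. We make one assumption on the regularizers.
\begin{assumption}\label{as:h}
Each $h_s:\Delta(\cA)\to\R\cup\{+\infty\}$ is proper, closed and convex.
\end{assumption}
Closedness ensures that the optimization problems below have solutions. Call $\pi$ \emph{admissible} if $h_s(\pi(s))<\infty$ for all $s$. The regularized value function and Q-function of such a policy are the unique solution of
\[
V_\tau^\pi(s)=\ip{Q_\tau^\pi(s)}{\pi(s)}-\tau h_s(\pi(s)),\qquad Q_\tau^\pi=r+\gamma PV_\tau^\pi .
\]
The optimal functions satisfy $Q_\tau^\star=r+\gamma PV_\tau^\star$ and the Bellman equation
\begin{equation}\label{eq:bellman}
V_\tau^\star(s)=\max_{p\in\Delta(\cA)}\big\{\ip{Q_\tau^\star(s)}{p}-\tau h_s(p)\big\};
\end{equation}
see \citet[Lemma 3]{zhan}. We fix an optimal policy $\pi_\tau^\star$, which attains these maxima.

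\subsection{Algorithm: generalized policy mirror descent}

Let $V_\tau^{(k)}$ and $Q_\tau^{(k)}$ be the functions associated with the $k$-th policy $\pi^{(k)}$. GPMD starts from $\pi^{(0)}$ and subgradients $\xi^{(0)}(s)\in\partial h_s(\pi^{(0)}(s))$. It chooses $\pi^{(k+1)}(s)$ to minimize
\[
-\ip{Q_\tau^{(k)}(s)}{p}+\tau h_s(p)+\frac1\eta\Big(h_s(p)-h_s(\pi^{(k)}(s))-\ip{\xi^{(k)}(s)}{p-\pi^{(k)}(s)}\Big)
\]
over $p\in\Delta(\cA)$, and sets $\xi^{(k+1)}=(\xi^{(k)}+\eta Q_\tau^{(k)})/(1+\eta\tau)$. Put $\alpha=1/(1+\eta\tau)$ and $\beta=1-\alpha$. Collecting the terms that depend on $p$ shows that, for all $k\ge0$,
\begin{equation}\label{eq:gpmd}
\pi^{(k)}(s)\in\arg\min_{p\in\Delta(\cA)}\big\{h_s(p)-\ip{\xi^{(k)}(s)}{p}\big\},\qquad
\tau\xi^{(k+1)}=\alpha\tau\xi^{(k)}+\beta Q_\tau^{(k)} .
\end{equation}
We analyze any sequence that obeys \eqref{eq:gpmd}, with ties broken arbitrarily. We also allow $\eta=\infty$, meaning $\alpha=0$, which is regularized policy iteration. The initial error is measured by
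\[
R=\max_{s,a,b}\Big\{(Q_\tau^\star-\tau\xi^{(0)})(s,a)-(Q_\tau^\star-\tau\xi^{(0)})(s,b)\Big\}\le2\|Q_\tau^\star-\tau\xi^{(0)}\|_\infty .
\]

\section{Main results}

\subsection{Convergence of exact GPMD}

Define
\begin{equation}\label{eq:M}
m=\begin{cases}\min\{n+1,|\cA|\},&\eta<\infty,\\ \min\{n,|\cA|\},&\eta=\infty,\end{cases}
\qquad
M=(256\,n^3L)^m\min\big\{nH,\,(4L)^{n+1}\big\}.
\end{equation}

\begin{theorem}[Exact GPMD]\label{thm:main}
Let Assumption~\ref{as:h} hold and let $\eta\in(0,\infty]$. For every $k\ge1$, the iterates \eqref{eq:gpmd} satisfy
\begin{equation}\label{eq:main}
\|V_\tau^\star-V_\tau^{(k)}\|_\infty\le nHR\,\lambda_k^{\,k},
\qquad\text{where}\quad
\lambda_k=\alpha+\beta\Big(\frac{M}{\beta k}\Big)^{2/m},
\end{equation}
and $\|Q_\tau^\star-Q_\tau^{(k)}\|_\infty\le\gamma nHR\,\lambda_k^{\,k}$. At any state $s$ where $h_s$ is $1$-strongly convex in the $\ell_1$ norm, we also have
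\[
\|\pi_\tau^\star(s)-\pi^{(k)}(s)\|_1\le\tau^{-1}nHR\,\lambda_k^{\,k}.
\]
\end{theorem}

Since $\lambda_k\le1-\beta/2$ once $k\ge2^{m/2}M/\beta$, the value error is at most $\eps$ as soon as
\begin{equation}\label{eq:complexity}
k\ \ge\ \frac{1+\eta\tau}{\eta\tau}\,\max\Big\{2^{m/2}M,\ 2\log\frac{nHR}{\eps}\Big\}.
\end{equation}
For finite $\eta$, the bound \eqref{eq:main} has the form $\alpha^k\exp(O(k^{1-2/m}))$. The next theorem removes the subexponential factor.

\begin{theorem}[Sharp rate for finite learning rates]\label{thm:sum}
Let Assumption~\ref{as:h} hold and let $\eta\in(0,\infty)$. There is a finite $K$, depending only on $\alpha$, $\gamma$, $|\cS|$ and $|\cA|$, such that
\[
\sum_{k=0}^\infty\alpha^{-k}\,\|V_\tau^\star-V_\tau^{(k)}\|_\infty\le KR .
\]
In particular, $\|V_\tau^\star-V_\tau^{(k)}\|_\infty=o\big((1+\eta\tau)^{-k}\big)$.
\end{theorem}

\paragraph{Comparison with \citet[Theorem 1]{zhan} and later work.}
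\begin{itemize}
\item \emph{Rate.} The rate $\alpha$ is strictly smaller than \eqref{eq:old} for every $\eta$. It is smaller than $\max\{\alpha,\gamma\}$ whenever $\eta\tau>(1-\gamma)/\gamma$. For example, $\eta=1/\tau$ gives the rate $1/2$ for every discount factor.
\item \emph{Horizon.} In \eqref{eq:complexity}, $H$ no longer multiplies $\log(1/\eps)$. For fixed $n$ we have $2^{m/2}M=O(L^{2n+2})$, whatever the number of actions. For fixed $|\cA|$, this term is polynomial in $n$ and at most nearly linear in $H$.
\item \emph{Regularizers.} The local rates of \citet{liu24} and \citet{li} are faster than ours in the strongly convex settings that they treat. Theorem~\ref{thm:lower} shows that neither extends to all convex regularizers.
\end{itemize}

Theorem~\ref{thm:main} gives decay only when $k>M/\beta$. The following dimension-free bound covers the earlier iterations. Its rate is the one found by \citet{lan} and \citet{chen} in their settings, and we claim no novelty for it.

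\begin{proposition}\label{prop:free}
Under the conditions of Theorem~\ref{thm:main}, for all $k\ge0$,
\[
\|V_\tau^\star-V_\tau^{(k)}\|_\infty\le(H+\beta^{-1})R\,(k+1)\max\{\alpha,\gamma\}^k .
\]
\end{proposition}

\subsection{Matching lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $n\ge2$, $|\cA|\ge2$, $\gamma\in(0,1)$ and $\tau>0$. In each case below there are an MDP of this size, finite-valued Lipschitz convex regularizers, and an initialization with $R\le1$ for which the stated bound holds under every tie-breaking rule.
\begin{enumerate}
\item[(a)] Given $\eta<\infty$ and positive numbers $a_k$ with $\sum_{k\ge0}a_k\le1$,
\[
\|V_\tau^\star-V_\tau^{(k)}\|_\infty\ge\sqrt\alpha\,H\,a_k\,\alpha^k\qquad\text{for all }k\ge0 .
\]
\item[(b)] Given $\eta=\infty$ and an integer $k\ge1$,
\[
\|V_\tau^\star-V_\tau^{(k)}\|_\infty=\Big(\frac{\gamma}{160\,m\,k^{2/m}}\Big)^{k+1}.
\]
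\end{enumerate}
\end{theorem}

By part (a), the normalized errors in Theorem~\ref{thm:sum} can decay as slowly as any prescribed summable sequence. For part (b), let $\mathcal E_k$ be the supremum of $\|V_\tau^\star-V_\tau^{(k)}\|_\infty$ for regularized policy iteration over all instances with $R\le1$ and given $n,|\cA|,\gamma$. Theorems~\ref{thm:main} and \ref{thm:lower}(b) give
\[
\log\mathcal E_k=-\frac{2}{\min\{|\cS|,|\cA|\}}\,k\log k+O(k).
\]
Hence, as $\eps\to0$, the worst-case number of iterations needed to reach accuracy $\eps$ is
\[
\Big(\frac{\min\{|\cS|,|\cA|\}}{2}+o(1)\Big)\frac{\log(1/\eps)}{\log\log(1/\eps)} .
\]

\section{Analysis for exact GPMD (Theorem~\ref{thm:main})}

We track an upper envelope $w_k$ of the value error. Its norm contracts by exactly $\alpha+\beta\rho_k$, where $\rho_k$ is the ratio of the error to the envelope. A large $\rho_k$ forces the current policy to be separated by a hyperplane from much later policies. A volume argument then limits how often this can occur.

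\subsection{Preparation: basic facts}

The lemmas of this subsection are proved in Appendix~\ref{app:lemmas}.

\paragraph{Gaps and visitation counts.}
Define the gap
\[
g_s(p)=V_\tau^\star(s)-\ip{Q_\tau^\star(s)}{p}+\tau h_s(p).
\]
By \eqref{eq:bellman}, $g_s\ge0$ and $g_s(\pi_\tau^\star(s))=0$. For admissible $\pi$ put
\[
g^\pi(s)=g_s(\pi(s)),\qquad e^\pi=V_\tau^\star-V_\tau^\pi,\qquad \mu^\pi=(I-\gamma P^\pi)^{-\top}\one .
\]
The definitions give $e^\pi=g^\pi+\gamma P^\pi e^\pi$, $\mu^\pi\ge\one$ and $\|\mu^\pi\|_1=nH$. For all $f\in\R^{\cS}$,
\begin{equation}\label{eq:dual}
\ip{\mu^\pi}{f-\gamma P^\pi f}=\ip{\one}{f},\qquad\text{and in particular}\qquad\|e^\pi\|_1=\ip{\mu^\pi}{g^\pi}.
\end{equation}
When $\pi=\pi^{(k)}$ we write $e_k$, $\mu_k$, $g^{(k)}$ and $P^{(k)}$.

\paragraph{The envelope.}
Let $\theta(s)$ be the vector $(Q_\tau^\star-\tau\xi^{(0)})(s)$ minus its smallest entry, so that $0\le\theta\le R$. Define
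\begin{gather*}
w_0=HR\,\one,\qquad w_{k+1}=\alpha w_k+\beta e_k,\qquad W_k=\|w_k\|_1,\\
x_k=\alpha^k\theta+\gamma Pw_k,\qquad y_k(s)=\min_{p\in\Delta(\cA)}\big\{g_s(p)+\ip{p}{x_k(s)}\big\}.
\end{gather*}

\begin{lemma}[Envelope]\label{lem:env}
For all $k\ge0$:
\begin{enumerate}
\item[(a)] $x_{k+1}=\alpha x_k+\beta\gamma Pe_k$, and $\pi^{(k)}(s)$ attains the minimum that defines $y_k(s)$;
\item[(b)] $e_{k+1}\le e_k$ and $\alpha y_k+\beta e_{k+1}\le y_{k+1}\le\alpha y_k+\beta e_k$;
\item[(c)] $w_k\ge y_k\ge g^{(k)}+\gamma P^{(k)}w_k$;
\item[(d)] $e_k\le w_k$, $\ w_{k+1}\le w_k$, $\ \alpha^kw_0\le w_k$, and $0\le x_k\le W_k$.
\end{enumerate}
\end{lemma}

If $R=0$, part (d) gives $e_k=0$ and $x_k=0$ for all $k$, and all our upper bounds are trivial. We therefore assume $R>0$. Set $\rho_k=\|e_k\|_1/W_k\in[0,1]$, with $\rho_k=0$ if $W_k=0$. Then
\begin{equation}\label{eq:W}
W_0=nHR,\qquad W_{k+1}=(\alpha+\beta\rho_k)W_k .
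\end{equation}

\paragraph{Phases.}
For $j\ge0$, the $j$-th \emph{phase} is the possibly empty interval of integers
\[
I_j=\{k:\ 4^{-j-1}W_0<W_k\le4^{-j}W_0\}.
\]

\begin{lemma}[Length of a phase]\label{lem:phase}
Every phase has at most $12\beta^{-1}\min\{nH,(4L)^{n+1}\}$ elements.
\end{lemma}

\paragraph{Two geometric facts.}
The first says that the envelope varies little along frequently used transitions. It is what keeps powers of $H$ out of the packing argument.

\begin{lemma}[Variation along transitions]\label{lem:flow}
If $w\ge0$ and $w\ge\gamma P^\pi w$, then for every $s$,
\[
\gamma\,\mu^\pi(s)\sum_{s'}P^\pi(s,s')\,|w(s')-w(s)|\le2\|w\|_1 .
\]
\end{lemma}

The second is the source of the exponent $2/m$.

\begin{lemma}[Packing across scales]\label{lem:cap}
Let $m\ge2$, $\Lambda>0$, $\Lambda_j=4^{-j}\Lambda$ and $\mathcal J\subseteq\mathbb N$. For $j\in\mathcal J$, let $c_j\in[0,\Lambda_j]$ and $v_j,z_j\in\R^{m-1}$ satisfy $\|v_j\|_2\le1$ and $\|z_j\|_2\le\Lambda_j$. Suppose that
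\begin{equation}\label{eq:greedy}
c_j+\ip{v_j}{z_j}\le c_l+\ip{v_l}{z_j}\qquad\text{for all }j<l\text{ in }\mathcal J .
\end{equation}
Then $\sum_{j\in\mathcal J}(c_j/\Lambda_j)^{m/2}\le32^{m/2}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

The main task is to prove
\begin{equation}\label{eq:budget}
\sum_{k=0}^\infty\rho_k^{m/2}\le\frac M\beta .
\end{equation}

\paragraph{Step 1: sorting the phases into types.}
For each state $s$, define an affine map $\psi^s:\Delta(\cA)\to[0,1]^{n+1}$ and vectors $\zeta^s_k\in\R^{n+1}$ by
\begin{align*}
\psi^s_i(p)&=\sum_ap(a)P(i\,|\,s,a), & \zeta^s_{k,i}&=\gamma\big(w_k(i)-w_k(s)\big)\qquad(1\le i\le n),\\
\psi^s_{n+1}(p)&=\begin{cases}\ip{p}{\theta(s)}/R,&\alpha>0,\\0,&\alpha=0,\end{cases} & \zeta^s_{k,n+1}&=\alpha^kR .
\end{align*}
For $k\ge1$ we have
\begin{equation}\label{eq:feature}
\ip{p}{x_k(s)}=\gamma w_k(s)+\ip{\psi^s(p)}{\zeta^s_k}.
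\end{equation}
The domain of $\psi^s$ has dimension $|\cA|-1$, and its first $n$ coordinates sum to one. By \eqref{eq:M}, its image therefore lies in an affine space of dimension $m-1$.

For each nonempty phase $I_j$ with $j\ge1$, choose $k_j\in I_j$ that maximizes $\rho_k$. This is possible by Lemma~\ref{lem:phase}, and $k_j\ge1$ because $0\in I_0$. By \eqref{eq:dual}, we can choose a state $s$ such that $p_j=\pi^{(k_j)}(s)$ satisfies
\begin{equation}\label{eq:heavy}
\|e_{k_j}\|_1/n\le\mu_{k_j}(s)\,g_s(p_j)\le\|e_{k_j}\|_1 .
\end{equation}
Let $D\in\{1,2,4,\dots,2^L\}$ satisfy $D\le\mu_{k_j}(s)<2D$. For $i\le n$, let $\sigma_i$ be the smallest element of $\{2^{-L},\dots,\frac12,1\}$ that is at least $\psi_i^s(p_j)$, and let $\sigma_{n+1}=1$. We call $(s,D,\sigma)$ the \emph{type} of $j$.

Given $s$, the vector $\sigma$ is determined by which of the $nL$ inequalities $\psi^s_i\le2^{-l}$, $1\le i\le n$, $1\le l\le L$, hold. In dimension $d$, a family of $N$ closed half-spaces has at most $\sum_{i\le d}\binom Ni\le(N+1)^d$ membership patterns. Indeed, moving each boundary slightly outward reduces this to the count of regions of a hyperplane arrangement \citep[Section 6.1]{matousek}. The number of types is thus at most
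\begin{equation}\label{eq:types}
n(L+1)(nL+1)^{m-1}\le(2nL)^m .
\end{equation}

\paragraph{Step 2: packing the phases of one type.}
Let $\mathcal J$ be the set of all $j$ of a given type $(s,D,\sigma)$, and drop the superscript $s$. Take $j\in\mathcal J$ and write $k=k_j$. For $i\le n$ we have $\sigma_i\le2\psi_i(p_j)+1/(nH)$, and also $D\le\mu_k(s)\le nH$. Hence
\begin{align}
D\sum_{i=1}^{n+1}\sigma_i|\zeta_{k,i}|
&\le2\mu_k(s)\sum_{i=1}^n\psi_i(p_j)|\zeta_{k,i}|+\sum_{i=1}^n|\zeta_{k,i}|+\alpha^knHR\notag\\
&\le4W_k+(n-1)W_k+W_k\le3nW_k .\label{eq:local}
\end{align}
The first term was bounded by Lemma~\ref{lem:flow}, which applies by Lemma~\ref{lem:env}(c). The last term was bounded by Lemma~\ref{lem:env}(d).

Let $\Sigma=\operatorname{diag}(\sigma)$, fix $j_0\in\mathcal J$, and set
\[
v_j=\frac{\Sigma^{-1}\big(\psi(p_j)-\psi(p_{j_0})\big)}{\sqrt{n+1}} .
\]
Since $\Sigma^{-1}\psi(p_j)\in[0,1]^{n+1}$ for all $j\in\mathcal J$, we have $\|v_j\|_2\le1$. All the $v_j$ lie in a linear subspace of dimension $m-1$, which we identify with $\R^{m-1}$. Let $\Pi$ be the orthogonal projection onto it, and put
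\[
z_j=\sqrt{n+1}\,D\,\Pi\Sigma\zeta_{k_j},\qquad c_j=D\,g_s(p_j),\qquad\Lambda_j=4n^{3/2}\,4^{-j}W_0 .
\]
By \eqref{eq:local} and $n\ge2$, we have $\|z_j\|_2\le3n\sqrt{n+1}\,W_{k_j}\le\Lambda_j$. By \eqref{eq:heavy}, we have $c_j\le W_{k_j}\le\Lambda_j$. By \eqref{eq:feature},
\[
\ip{v_l-v_j}{z_j}=D\,\ip{p_l-p_j}{x_{k_j}(s)},
\]
so Lemma~\ref{lem:env}(a) gives \eqref{eq:greedy}. Finally, \eqref{eq:heavy} and $W_{k_j}>4^{-j-1}W_0$ yield
\[
\rho_{k_j}\le\frac{2nc_j}{W_{k_j}}\le32\,n^{5/2}\,\frac{c_j}{\Lambda_j}.
\]
Lemma~\ref{lem:cap} now gives
\begin{equation}\label{eq:onetype}
\sum_{j\in\mathcal J}\rho_{k_j}^{m/2}\le(2^{10}n^{5/2})^{m/2}=(32\,n^{5/4})^m .
\end{equation}

\paragraph{Step 3: controlling the value and policy errors.}
Combine \eqref{eq:types} and \eqref{eq:onetype}, and use $\rho_k\le1$ on $I_0$. This gives
\[
\sum_{j:\,I_j\neq\emptyset}\ \max_{k\in I_j}\rho_k^{m/2}\le1+(64\,n^{9/4}L)^m\le(64\,n^3L)^m .
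\]
An index outside all phases has $\rho_k=0$. Multiplying by the bound of Lemma~\ref{lem:phase} and using $12\le4^m$ proves \eqref{eq:budget}.

By \eqref{eq:W}, the AM--GM inequality, and the power mean inequality with exponent $m/2\ge1$,
\[
W_k\le W_0\Big(\alpha+\frac\beta k\sum_{i<k}\rho_i\Big)^k
\le W_0\bigg(\alpha+\beta\Big(\frac1k\sum_{i<k}\rho_i^{m/2}\Big)^{2/m}\bigg)^k\le nHR\,\lambda_k^{\,k}.
\]
The first two claims follow from $\|e_k\|_\infty\le W_k$ and $Q_\tau^\star-Q_\tau^{(k)}=\gamma Pe_k$.

If $h_s$ is $1$-strongly convex, then $g_s$ and $g_s+\ip{\cdot}{x_k(s)}$ are $\tau$-strongly convex. Their minimizers are $\pi_\tau^\star(s)$ and $\pi^{(k)}(s)$. Adding the two quadratic growth inequalities gives
\[
\tau\|\pi_\tau^\star(s)-\pi^{(k)}(s)\|_1^2\le\ip{\pi_\tau^\star(s)-\pi^{(k)}(s)}{x_k(s)}\le W_k\,\|\pi_\tau^\star(s)-\pi^{(k)}(s)\|_1 ,
\]
which proves the last claim. \qed

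\section{Discussion}

For MDPs of a given size, the discount factor does not determine the worst-case rate of GPMD over convex regularizers. That rate is $1/(1+\eta\tau)$ for finite $\eta$, and it is superlinear with exponent $2/\min\{|\cS|,|\cA|\}$ for $\eta=\infty$. Our bounds are sharp in their dependence on $k$. We have not optimized $M$, and the constant $K$ produced by the proof of Theorem~\ref{thm:sum} is far larger. The correct power of $\log H$ for a fixed number of states remains open. So does the extension to inexact policy evaluation, where the monotonicity used in Lemma~\ref{lem:phase} holds only approximately.

\appendix

\section{Proof of key lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:env}}

(a) The recursion for $x_k$ follows from that for $w_k$. By \eqref{eq:gpmd}, the sequence $Q_\tau^\star-\tau\xi^{(k)}$ obeys the same recursion. At $k=0$ the two sequences differ in each state by a multiple of $\one$, so the same holds for all $k$. Thus $g_s(p)+\ip{p}{x_k(s)}$ and $\tau h_s(p)-\ip{\tau\xi^{(k)}(s)}{p}$ differ by a constant on $\Delta(\cA)$ and have the same minimizers.

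(b) Fix $s$ and write $p_k=\pi^{(k)}(s)$. On the domain of $h_s$, let
\[
\ell_k(p)=g_s(p)+\ip{p}{x_k(s)},\qquad q_k(p)=g_s(p)+\gamma\ip{p}{(Pe_k)(s)} .
\]
Then $\ell_{k+1}=\alpha\ell_k+\beta q_k$ and $q_k(p_k)=e_k(s)$. By part (a),
\[
\alpha y_k(s)+\beta q_k(p_{k+1})\le\ell_{k+1}(p_{k+1})=y_{k+1}(s)\le\ell_{k+1}(p_k)=\alpha y_k(s)+\beta e_k(s).
\]
Comparing the two ends gives $g^{(k+1)}+\gamma P^{(k+1)}e_k\le e_k$. Since $(I-\gamma P^{(k+1)})^{-1}$ has nonnegative entries, $e_{k+1}\le e_k$. It follows that $q_k(p_{k+1})\ge e_{k+1}(s)$, which gives the lower bound on $y_{k+1}$.

(c) Taking $p=\pi_\tau^\star(s)$ shows that $y_0(s)\le R+\gamma HR=w_0(s)$. Part (b) and induction give $y_k\le w_k$. The other inequality follows from part (a) and $\theta\ge0$.

(d) Part (c) gives $(I-\gamma P^{(k)})w_k\ge g^{(k)}$. Hence $w_k\ge e_k\ge0$, and so $\alpha w_k\le w_{k+1}\le w_k$. In particular $\alpha^kR\le(1-\gamma)\|w_k\|_\infty$, which gives $0\le x_k\le\|w_k\|_\infty\le W_k$. \qed

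\subsection{Proof of Lemma~\ref{lem:phase}}

Let $G_k=W_k-\|e_k\|_1\in[0,W_k]$, so that $W_{k+1}=W_k-\beta G_k$.

\paragraph{Step 1: comparing policies with similar visitation counts.}
For admissible $\pi$, write $\theta^\pi(s)=\ip{\pi(s)}{\theta(s)}\in[0,R]$. The definition of $y_k$ gives
\[
(I-\gamma P^\pi)(w_k-e^\pi)=w_k-\gamma P^\pi w_k-g^\pi\le w_k-y_k+\alpha^k\theta^\pi ,
\]
with equality for $\pi=\pi^{(k)}$. Pairing with $\mu^\pi$ and using \eqref{eq:dual}, we obtain
\[
W_k-\|e^\pi\|_1\le\ip{\mu^\pi}{w_k-y_k}+\alpha^kW_0,\qquad G_k\ge\ip{\mu_k}{w_k-y_k}.
\]
Since $w_k-y_k\ge0$, it follows that
\begin{equation}\label{eq:compare}
\mu^\pi\le\kappa\mu_k\quad\Longrightarrow\quad W_k-\|e^\pi\|_1\le\kappa G_k+\alpha^kW_0 .
\end{equation}

\paragraph{Step 2: discarding the start of the phase.}
Let $k_0$ be the first index of the phase. Put $t=\lceil3/\beta\rceil\le4/\beta$, so that $\alpha^t\le e^{-3}<1/16$. Call an index $k$ of the phase \emph{late} if $k\ge k_0+(L+1)t$. For late $k$, Lemma~\ref{lem:env}(d) gives
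\[
\alpha^kW_0\le16^{-(L+1)}W_{k_0}\le4\cdot16^{-(L+1)}W_k\le\frac{W_k}{32nH}.
\]
Applying \eqref{eq:compare} to $\pi_\tau^\star$ with $\kappa=nH$ then shows that every late $k$ satisfies
\begin{equation}\label{eq:late}
G_k\ge\frac{W_k}{2nH}\qquad\text{and}\qquad\alpha^kW_0\le\frac{G_k}{16}.
\end{equation}

\paragraph{Step 3: counting late indices in two ways.}
By \eqref{eq:late}, $W_{k+1}\le(1-\frac{\beta}{2nH})W_k$ for late $k$. There are therefore at most $1+2nH\log(4)/\beta\le4nH/\beta$ late indices. Since $L+1\le2nH$, the phase has at most $12nH/\beta$ elements.

For the second bound, consider only the late indices of the form $k_0+it$ with $i$ an integer. Label such an index $k$ by the vector $(\lfloor3\log_2\mu_k(s)\rfloor)_{s\in\cS}$. There are at most $(3L+1)^n$ labels. If $k<l$ have the same label, then $\mu_l\le2^{1/3}\mu_k$. Hence \eqref{eq:compare} and \eqref{eq:late} give
\[
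\|e_k\|_1-\|e_l\|_1\le\big(2^{1/3}-1+\tfrac1{16}\big)G_k .
\]
Because the errors are nonincreasing,
\[
W_l\le\alpha^{l-k}W_k+(1-\alpha^{l-k})\|e_k\|_1\le\|e_k\|_1+\tfrac1{16}G_k .
\]
Adding these inequalities yields $G_l\le(2^{1/3}-\frac78)G_k\le G_k/2$.

By \eqref{eq:late}, all late $G_k$ lie in the interval $(W_{k_0}/(8nH),W_{k_0}]$. Each label therefore occurs at most $L+3$ times. The phase has at most
\[
t\big(L+1+(L+3)(3L+1)^n\big)\le8\beta^{-1}(4L)^{n+1}
\]
elements. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

Let $f(s')=\min\{w(s'),w(s)\}$ and $u=f-\gamma P^\pi f$. We have $\gamma P^\pi f\le\gamma P^\pi w\le w$ and $\gamma P^\pi f\le w(s)\one$, so $u\ge0$. By \eqref{eq:dual},
\[
\mu^\pi(s)u(s)\le\ip{\mu^\pi}{u}=\|f\|_1\le\|w\|_1 .
\]
Since $|w(s')-w(s)|=w(s')+w(s)-2f(s')$,
\[
\gamma\sum_{s'}P^\pi(s,s')|w(s')-w(s)|\le2w(s)-2\gamma(P^\pi f)(s)=2u(s).
\]
The two displays prove the lemma. \qed

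\subsection{Proof of Lemma~\ref{lem:cap}}

We may assume that $\mathcal J$ is finite and that all $c_j$ are positive. Put $d=m-1$, $q=m/2\ge1$ and $\delta_j=c_j/\Lambda_j\le1$. Call $j$ \emph{dominant} if $c_l\le c_j/2$ for all $l>j$ in $\mathcal J$. The last index is dominant.

If $j$ is not dominant, some $l>j$ satisfies $\delta_j\le2\cdot4^{-(l-j)}\delta_l\le2^{-(l-j)}\delta_l$. Iterating, every $j$ satisfies $\delta_j\le2^{-(l-j)}\delta_l$ for some dominant $l\ge j$. Summing a geometric series gives
\begin{equation}\label{eq:dom}
\sum_{j\in\mathcal J}\delta_j^q\le2\sum_{j\text{ dominant}}\delta_j^q .
\end{equation}

Let $j$ be dominant and not last. By \eqref{eq:greedy}, $\ip{v_l-v_j}{z_j}\ge c_j/2>0$ for all $l>j$. The unit vector $u_j=-z_j/\|z_j\|_2$ therefore satisfies $\ip{v_l-v_j}{u_j}\le-\delta_j/2$ for all $l>j$. For the last index, take any unit vector $u_j$. The cap
\[
\mathcal C_j=\big\{x:\ \|x-v_j\|_2\le1,\ \ip{x-v_j}{u_j}>1-\delta_j/2\big\}
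\]
is disjoint from the unit ball around every later $v_l$. The caps of the dominant indices are thus pairwise disjoint. They all lie in the ball of radius $2$ around the origin.

Let $\omega_d$ be the volume of the unit ball of $\R^d$, with $\omega_0=1$. Enclosing the ball in a cylinder shows that $\omega_d\le2\omega_{d-1}$. Up to a null set, $\mathcal C_j$ contains a cone of height $\delta_j/2$ over a $(d-1)$-dimensional ball of radius $\sqrt{\delta_j/2}$. Its volume is therefore at least $\omega_{d-1}(\delta_j/2)^q/d$. Comparing volumes,
\[
\sum_{j\text{ dominant}}\delta_j^q\le d\,2^{d+1}2^q=d\,8^q .
\]
The lemma follows from \eqref{eq:dom} and $2d\le4^q$. \qed

\subsection{Proof of Proposition~\ref{prop:free}}

Let $\bar e_k=\sum_{j=0}^k\alpha^{k-j}e_j$ and $\bar e_{-1}=0$, so that $w_k=\alpha^kw_0+\beta\bar e_{k-1}$. Lemma~\ref{lem:env}(b) and $y_0\ge\gamma w_0$ bound $y_k$ from below. The choice $p=\pi_\tau^\star(s)$ bounds it from above. Together they give
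\[
\gamma\alpha^kw_0+\beta(\bar e_k-\alpha^ke_0)\le y_k\le\alpha^kR\one+\gamma\alpha^kw_0+\gamma\beta P^{\pi_\tau^\star}\bar e_{k-1}.
\]
Since $e_0\le HR\one$, we get $\|\bar e_k\|_\infty\le\gamma\|\bar e_{k-1}\|_\infty+\alpha^k(H+\beta^{-1})R$. Unrolling this recursion and using $e_k\le\bar e_k$ proves the claim. \qed

\section{Analysis for finite learning rates (Theorem~\ref{thm:sum})}

We improve the exponent in \eqref{eq:budget} from $m/2$ to $1$. The extra information for $\alpha>0$ is that the normalized vector $x_k/W_k$ moves by only $O(\rho_k)$ in one iteration.

\subsection{Step 1: monotone concave functions along a path}

\begin{lemma}\label{lem:path}
For every integer $d\ge0$ and all $B,\delta>0$ there is a finite $C(d,B,\delta)$ with the following property. Let $0\le F_0\le F_1\le\dots\le F_N\le B$ be continuous convex functions on $[0,1]^d$, and let $f_k(u)=\min_{p\in[0,1]^d}\{F_k(p)+\ip pu\}$. Then for all $u_1,\dots,u_N\in[0,1]^d$,
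\[
\sum_{k=1}^N\big(f_k(u_k)-f_{k-1}(u_k)\big)\le C(d,B,\delta)+\delta\,\ell,\qquad\text{where }\ \ell=\sum_{k=1}^{N-1}\|u_{k+1}-u_k\|_1 .
\]
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ the sum telescopes and is at most $B$.

Let $d\ge1$ and $J=\lceil2/\delta\rceil$. Consider the $d(J+1)$ slices $\{p\in[0,1]^d:p_i=j/J\}$ with $1\le i\le d$ and $0\le j\le J$. For a slice $X$, let $f_k^X(u)$ be the minimum of $F_k(p)+\ip pu$ over $p\in X$. Put $\hat f_k=\min_Xf_k^X$ and $\varphi_k=\hat f_k-f_k$. On $[0,1]^d$ we have $0\le\varphi_k\le B+d$.

We claim that $\varphi_k$ is $(1/J)$-Lipschitz in the $\ell_1$ norm. Fix $u\in\R^d$. Let $p$ be a minimizer over the cube and $p'$ a minimizer over the union of the slices. Let $\hat p$ be the first point of that union on the segment from $p$ to $p'$. By convexity, $\hat p$ also minimizes over the union. It lies in a closed grid cell containing $p$, so $\|\hat p-p\|_\infty\le1/J$. The functions $f_k$ and $\hat f_k$ are concave and Lipschitz on $\R^d$, and $p$ and $\hat p$ are supergradients of them at $u$. Hence $\|\nabla\varphi_k\|_\infty\le1/J$ almost everywhere, which proves the claim.

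Now write $f_k-f_{k-1}=(\varphi_{k-1}-\varphi_k)+(\hat f_k-\hat f_{k-1})$. The first part contributes
\[
\varphi_0(u_1)-\varphi_N(u_N)+\sum_{k=1}^{N-1}\big(\varphi_k(u_{k+1})-\varphi_k(u_k)\big)\le B+d+\frac\delta2\,\ell .
\]
For the second part, each difference $f_k^X-f_{k-1}^X$ is nonnegative, so
\[
\hat f_k-\hat f_{k-1}\le\sum_X(f_k^X-f_{k-1}^X).
\]
A slice is a $(d-1)$-dimensional cube, and the linear term in its fixed coordinate cancels in $f_k^X-f_{k-1}^X$. Apply the induction hypothesis to each slice with $\delta'=\delta/(2d(J+1))$. The second part then contributes at most $d(J+1)C(d-1,B,\delta')+\delta\ell/2$. This completes the induction.
\end{proof}

\subsection{Step 2: applying the lemma to GPMD}

Since $\alpha>0$ and $R>0$, every $W_k$ is positive. Fix $s$ and let $d=|\cA|$. For $p\in[0,1]^d$ define
\[
F_k(p)=\min_{p'\in\Delta(\cA)}\Big\{\frac{g_s(p')}{W_k}+\|p-p'\|_1\Big\},\qquad u_k=\frac{x_k(s)}{W_k}\in[0,1]^d .
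\]
The functions $F_k$ are convex, continuous and nondecreasing in $k$. They take values in $[0,d]$ because $\min g_s=0$. For $u\in[0,1]^d$, minimizing first over $p$ shows that
\[
f_k(u)=\min_{p'\in\Delta(\cA)}\big\{g_s(p')/W_k+\ip{p'}{u}\big\}.
\]
By Lemma~\ref{lem:env}(a), $\pi^{(k)}(s)$ attains $f_k(u_k)$. Using it as a candidate for $f_{k-1}(u_k)$, and then \eqref{eq:W}, we get
\[
f_k(u_k)-f_{k-1}(u_k)\ge\Big(\frac1{W_k}-\frac1{W_{k-1}}\Big)g^{(k)}(s)=\beta(1-\rho_{k-1})\frac{g^{(k)}(s)}{W_k}.
\]
The recursions for $x_k$ and $W_k$ give
\[
u_{k+1}-u_k=\frac{\beta}{W_{k+1}}\Big(\gamma(Pe_k)(s)-\|e_k\|_1u_k\Big).
\]
Both vectors in the parentheses have entries in $[0,\|e_k\|_1]$, and $W_{k+1}\ge\alpha W_k$. Thus $\|u_{k+1}-u_k\|_1\le d\beta\rho_k/\alpha$.

Let $S_N=\sum_{k=0}^N\rho_k$. By \eqref{eq:dual}, $\rho_k\le nH\sum_sg^{(k)}(s)/W_k$. Applying Lemma~\ref{lem:path} in every state and summing, we obtain
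\[
\sum_{k=1}^N(1-\rho_{k-1})\rho_k\le\frac{n^2H}{\beta}\,C(d,d,\delta)+\frac{n^2Hd\,\delta}{\alpha}\,S_N .
\]

\subsection{Step 3: putting the bounds together}

Choose $\delta=\alpha/(4n^2Hd)$. By \eqref{eq:budget}, at most $2^{m/2}M/\beta$ indices $k\ge1$ have $\rho_{k-1}>1/2$. Every other $k\ge1$ satisfies $\rho_k\le2(1-\rho_{k-1})\rho_k$. Therefore
\[
S_N\le1+\frac{2^{m/2}M}{\beta}+\frac{2n^2H}{\beta}\,C(d,d,\delta)+\frac12S_N .
\]
Hence $\sum_k\rho_k\le S$ for a number $S$ that depends only on $\alpha,\gamma,n$ and $|\cA|$. By \eqref{eq:W}, $\alpha^{-k}W_k\le W_0\exp(S/\alpha)$. It follows that
\[
\sum_k\alpha^{-k}\|e_k\|_\infty\le\sum_k\rho_k\,\alpha^{-k}W_k\le nHS\exp(S/\alpha)\,R,
\]
which proves Theorem~\ref{thm:sum}. \qed

\section{Analysis for the lower bounds (Theorem~\ref{thm:lower})}

In both constructions the rewards are zero and each $h_s$ has minimum zero over $\Delta(\cA)$. Thus $V_\tau^\star=0$ and $Q_\tau^\star=0$. We number the actions $1,\dots,|\cA|$.

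\subsection{Finite learning rates}

Let every state be absorbing, and put $b_k=\sum_{j\ge k}a_j\le1$. Let $\phi$ be the continuous function that vanishes on $(-\infty,0]$, has slope $\alpha^{j+1/2}$ on $(b_{j+1},b_j)$ for each $j\ge0$, and has slope $2$ on $(b_0,\infty)$. It is convex and Lipschitz. The unique minimizer of $b\mapsto\phi(b)-\alpha^kb$ is $b_k$.

Set $\tau h_s(p)=\phi(p(1))$, $\tau\xi^{(0)}(s)=(1,0,\dots,0)$ and $\pi^{(0)}(1\,|\,s)=b_0$. This is a valid initialization with $R=1$. Every $Q_\tau^{(k)}(s)$ is a multiple of $\one$. Hence $\tau\xi^{(k)}(s)$ equals $(\alpha^k,0,\dots,0)$ up to a multiple of $\one$, and $\pi^{(k)}(1\,|\,s)=b_k$. The error in each state is $H\phi(b_k)\ge H\alpha^{k+1/2}a_k$. This proves part (a). \qed

\subsection{Regularized policy iteration}

Put $d=m-1$, $N=\lceil k^{1/m}\rceil\le2k^{1/m}$, and
\[
\kappa=\frac1{40dN^2},\qquad\delta=\frac{\gamma}{160\,m\,k^{2/m}}<\min\Big\{\gamma\kappa,\frac14\Big\}.
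\]

\paragraph{Step 1: points on nested paraboloids.}
The set $\{0,\dots,2N^2\}\times\{0,\dots,N\}^{d-1}$ has at least $2N^m+1\ge k+2$ elements. Choose distinct elements $(i_j,z_j)$, $0\le j\le k+1$, with $i_j$ nondecreasing. (When $d=1$ the vectors $z_j$ are empty.) Define vectors in $\R^d$ by
\[
u_j=\Big(\one-\frac{z_j}{2N},\ 1\Big),\qquad v_j=\kappa\Big(4Nz_j,\ i_j+\|2N\one-z_j\|_2^2\Big).
\]
Then $u_j\in[\frac12,1]^d$, $\|u_j\|_\infty=1$ and $v_j\ge0$. Moreover,
\[
\|v_j\|_1=\kappa\big(i_j+4N^2(d-1)+\|z_j\|_2^2\big)\le5dN^2\kappa=\tfrac18 .
\]
Expanding the inner products gives
\begin{equation}\label{eq:sep}
\ip{v_l-v_j}{u_j}=\kappa\big(i_l-i_j+\|z_l-z_j\|_2^2\big)\ge\kappa\qquad\text{for }l>j .
\end{equation}

\paragraph{Step 2: the instance.}
Call the states $1,\dots,d$ active. The other states, which include state $m$, are absorbing and have $h_s=0$ and $\xi^{(0)}(s)=0$. In an active state, action $a\le d$ leads to state $a$, and every other action leads to state $m$. Write $\bar p\in\R^d$ for the first $d$ coordinates of $p$. Since $|\cA|>d$, each $v_j$ equals $\bar p$ for some $p\in\Delta(\cA)$.

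For active $s$, put $c_{k+1}(s)=0$ and
\begin{equation}\label{eq:cost}
c_j(s)=\delta^{j+1}\big(u_{j+1}(s)-\gamma\ip{v_j}{u_{j+1}}\big)\in\big[\tfrac38\delta^{j+1},\delta^{j+1}\big]\qquad(0\le j\le k).
\end{equation}
Define
\[
\tau h_s(p)=\min_{\nu\in\Delta(\{0,\dots,k+1\})}\Big\{\sum_l\nu_lc_l(s)+2\Big\|\bar p-\sum_l\nu_lv_l\Big\|_1\Big\}.
\]
This function is convex, Lipschitz and nonnegative, and it vanishes when $\bar p=v_{k+1}$. In active states let $\tau\xi^{(0)}(s)=-\gamma(u_0,0,\dots,0)$, so that $R=\gamma$. Choose $\pi^{(0)}$ according to \eqref{eq:gpmd}.

\paragraph{Step 3: the trajectory.}
Let $0\le j\le k$, and suppose that $\tau\xi^{(j)}(s)=-\gamma\delta^j(u_j,0,\dots,0)$ in every active state. This holds for $j=0$. Fix an active $s$ and put $\Phi_l=c_l(s)+\gamma\delta^j\ip{v_l}{u_j}$. By \eqref{eq:sep} and \eqref{eq:cost},
\[
\Phi_l-\Phi_j\ge\gamma\kappa\delta^j-\delta^{j+1}>0\quad(l>j),\qquad
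\Phi_l\ge\tfrac38\delta^j>\big(\delta+\tfrac18\big)\delta^j\ge\Phi_j\quad(l<j).
\]
Thus $j$ is the unique minimizer of $l\mapsto\Phi_l$. Since $\|\gamma\delta^ju_j\|_\infty\le1$, for all $\bar p\in\R^d$ and all $\nu$,
\[
\sum_l\nu_lc_l(s)+2\Big\|\bar p-\sum_l\nu_lv_l\Big\|_1+\gamma\delta^j\ip{\bar p}{u_j}
\ge\sum_l\nu_l\Phi_l+\Big\|\bar p-\sum_l\nu_lv_l\Big\|_1\ge\Phi_j .
\]
The left side equals $\Phi_j$ exactly when $\nu_j=1$ and $\bar p=v_j$. Hence every minimizer $\pi^{(j)}(s)$ in \eqref{eq:gpmd} has first $d$ coordinates $v_j$ and satisfies $\tau h_s(\pi^{(j)}(s))=c_j(s)$. For $j=0$ this also shows that $\xi^{(0)}(s)\in\partial h_s(\pi^{(0)}(s))$.

The value $V_\tau^{(j)}$ vanishes on the absorbing states. Its restriction $V$ to the active states is the unique solution of $V(s)=-c_j(s)+\gamma\ip{v_j}{V}$. By \eqref{eq:cost}, this solution is $V=-\delta^{j+1}u_{j+1}$. Consequently,
\[
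\tau\xi^{(j+1)}(s)=Q_\tau^{(j)}(s)=-\gamma\delta^{j+1}(u_{j+1},0,\dots,0)
\]
in every active state, which continues the induction. At $j=k$ we obtain $\|V_\tau^\star-V_\tau^{(k)}\|_\infty=\delta^{k+1}$. This proves part (b). \qed

\begin{thebibliography}{99}
\small

\bibitem[Bokanowski et~al.(2009)]{bmz}
O.~Bokanowski, S.~Maroso, and H.~Zidani. Some convergence results for Howard's algorithm. \emph{SIAM Journal on Numerical Analysis}, 47(4), 2009.

\bibitem[Bronshtein and Ivanov(1975)]{bi}
E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16, 1975.

\bibitem[Cen et~al.(2022)]{cen}
S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei, and Y.~Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70(4), 2022.

\bibitem[Chen et~al.(2026)]{chen}
Q.~Chen, W.~Li, Y.~Sun, and K.~Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837, 2026.

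\bibitem[Dadush et~al.(2020)]{dadush}
D.~Dadush, Z.~K. Koh, B.~Natura, and L.~A. V\'egh. An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634, 2020.

\bibitem[Dudley(1974)]{dudley}
R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.

\bibitem[Geist et~al.(2019)]{geist}
M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Johnson et~al.(2023)]{johnson}
E.~Johnson, C.~Pike-Burke, and P.~Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381, 2023.

\bibitem[Lan(2023)]{lan}
G.~Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198, 2023.

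\bibitem[Li et~al.(2023)]{li}
Z.~Li, C.~Hu, Y.~Wang, G.~Zhan, J.~Li, Y.~Lyu, and S.~E. Li. Bridging the gap between Newton--Raphson method and regularized policy iteration. arXiv:2310.07211, 2023.

\bibitem[Liu et~al.(2024)]{liu24}
J.~Liu, W.~Li, and K.~Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

\bibitem[Liu et~al.(2025)]{liu25}
J.~Liu, W.~Li, and K.~Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.

\bibitem[Matou\v{s}ek(2002)]{matousek}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Nanda and Chen(2026)]{nanda}
P.~Nanda and Z.~Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

\bibitem[Post and Ye(2015)]{postye}
I.~Post and Y.~Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. \emph{Mathematics of Operations Research}, 40(4), 2015.

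\bibitem[Puterman and Brumelle(1979)]{pb}
M.~L. Puterman and S.~L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Mathematics of Operations Research}, 4(1), 1979.

\bibitem[Radzik(1992)]{radzik}
T.~Radzik. Newton's method for fractional combinatorial optimization. In \emph{IEEE Symposium on Foundations of Computer Science}, 1992.

\bibitem[Santos and Rust(2004)]{santos}
M.~S. Santos and J.~Rust. Convergence properties of policy iteration. \emph{SIAM Journal on Control and Optimization}, 42(6), 2004.

\bibitem[Zhan et~al.(2023)]{zhan}
W.~Zhan, S.~Cen, B.~Huang, Y.~Chen, J.~D. Lee, and Y.~Chi. Policy mirror descent for regularized reinforcement learning: A generalized framework with linear convergence. \emph{SIAM Journal on Optimization}, 33(2), 2023. arXiv:2105.11066.

\end{thebibliography}
\end{document}
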